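# What Does Width Buy at Depth 2? An Exact Law for Symmetric Functions and the Maximum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a vanishing term, the best $L_2$ error of polynomially wide depth 2 networks on every Lipschitz permutation-invariant function of $d$ uniform or Gaussian inputs. The error is a staircase in the width. For $d^k\ll n\ll d^{k+1}$, the best width $n$ network captures exactly the part of the target in which at most $k$ inputs interact non-linearly. ReLU networks attain this error, and no choice of activations or weights improves on it. The same law holds for the maximum on $[0,1]^d$, where the optimal error is a $2^{-k}+o(1)$ fraction of the variance. The lower bounds follow from a new inequality which needs no symmetry and holds for every log-concave input marginal: at each order, the norms of the interactions of a unit-variance, width $n$ network sum to $O(\sqrt n)$, independently of the dimension.

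## 1 Introduction

Given a target function and a budget of $n$ neurons, what error can one hidden layer achieve? In high dimension we rarely know. Depth separation theorems exhibit particular hard targets, and minimax bounds describe the hardest member of a class. Neither says which part of a given function is within reach. An exact answer is known when the hidden weights are frozen at random: with between $d^k$ and $d^{k+1}$ neurons, one fits the degree $k$ polynomial part of the target and nothing more [11]. We prove a law of this kind for networks in which every parameter is free.

Our starting point is the work of Safran, Reichman and Valiant [20] on the maximum of $d$ uniform inputs. They showed that depth 3 and width $d(d+1)$ suffice for any accuracy, whereas depth 2 networks of width $d^\alpha$ with exponentially bounded weights have squared error at least $d^{-O(\alpha)}$. They asked for the true rate at depth 2. We find that for every non-integer $\alpha>0$ the optimal error is
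$$\big(2^{-\lfloor\alpha\rfloor}+o(1)\big)\,d^{-2}.$$

This is one case of a general law. Split the functions of one variable orthogonally into constant, linear and non-linear parts. Doing so in every coordinate decomposes a function $f$ of $d$ variables into orthogonal components. Let $\tau_k(f)$ be the total squared norm of the components which are non-linear in more than $k$ coordinates. Our main result is that for every 1-Lipschitz symmetric $f$,
$$d^k\ll n\ll d^{k+1}\quad\Longrightarrow\quad\text{the best depth 2, width }n\text{ error is }\tau_k(f)+o(1).$$
Thus free weights replace polynomial degree by interaction order. Table 1 lists some instances.

| Target | Inputs | Limiting error | Result |
|---|---|---|---|
| Any symmetric 1-Lipschitz $f$ | uniform or Gaussian | $\tau_k(f)$ | Thm. 4.4 |
| $F\big(d^{-1/2}\sum_i\psi(x_i)\big)$ | uniform or Gaussian | an explicit Hermite series | Cor. 4.5 |
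| Maximum, relative to its variance | uniform | $2^{-k}$ | Thm. 4.7 |
| Maximum, relative to its variance | Gaussian | $1,\ 0.157,\ 0.040,\dots$ for $k=0,1,2,\dots$ | Thm. 4.7 |

*Table 1: Optimal depth 2 error at width $d^\alpha$, where $k<\alpha<k+1$. The lower bounds allow arbitrary activations and weights. The upper bounds use ReLUs, except in the last row, which uses polynomial activations.*

Sec. 2 sets up the decomposition, Sec. 3 gives the constructions, Sec. 4 gives the matching lower bounds, and Sec. 5 lists open questions. The proofs are in the appendices.

### Our contributions

- We prove a dimension-free inequality limiting the number of interactions that a depth 2 network can carry (Thm. 4.2). It gives a lower bound applicable to any target (Thm. 4.3).
- We determine the optimal error for all Lipschitz symmetric targets, and locate each step of the staircase up to a constant factor in the width (Thm. 4.4). At depth 3, linear width suffices for all these targets (Prop. 3.4).
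- For Lipschitz targets which are even in each coordinate, with no permutation symmetry, we show that the number of neurons needed matches the number of interactions needed (Cor. 4.6).
- We compute the staircase of the maximum (Thm. 4.7). This answers the question of [20] for polynomial widths, including the leading constant between the steps.

### Related work

**The maximum function.** Work following [20] gives width lower bounds for exact computation [18], exact representations with two hidden layers [5], and approximations of constant depth and linear width [7]. These papers do not determine the depth 2 error.

**Separations between depth 2 and 3.** Exponential separations are known for specially constructed targets [3, 6, 10, 21, 23]. Separations for particular functions of a quadratic form, assuming bounded weights, appear in [13, 19]. The worst-case width over Lipschitz classes is studied in [12, 23]. Our result gives the error of each individual target in a large class. Its closest analogue is the random features theorem of Ghorbani, Mei, Misiakiewicz and Montanari [11], for inputs on the sphere.

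**Rank methods.** Bounding a sum by the dimension of its space of partial derivatives is the method of Nisan and Wigderson [14]. For Gaussian inputs, Bruna [4] uses the ranks of flattened Hermite tensors. Closest to our proof is the test of Zhu and Ren [23]. They integrate a network against derivatives of a test function, obtain a matrix of rank one per neuron, and bound its trace by its Frobenius norm. We use these steps too. Their test detects a specially built product function on the cube. Our new ingredient is a random test which detects all interactions of a given order at once, with no regularity assumption on them, even when they concentrate at the boundary of the domain, as those of the maximum do.

**Tools for the upper bounds.** We combine the sampling argument of Maurey and Barron [1, 16] with the classical expansion of symmetric statistics [8, 17]. Our depth 3 network has the Deep Sets form [22].

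## 2 Preliminaries and notation

**Notation and terminology.** The input $\mathbf x\in\mathbb R^d$ has i.i.d. coordinates with density $\mu$. Norms and inner products of functions are those of $L_2(\mu)$ or $L_2(\mu^{\otimes d})$. An affine change of variables lets us assume that $\mu$ has mean 0 and variance 1. We call $\mu$ *standard* if it is the standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$.

A function is *symmetric* if it is invariant under permutations of its inputs. Lipschitz constants refer to the Euclidean norm. We write $[z]_+=\max\{0,z\}$, $\mathbf x_S=(x_i)_{i\in S}$ and $x^A=\prod_{i\in A}x_i$.

**Neural networks.** A depth 2 ReLU network of width $n$ has the form $b_0+\sum_{l=1}^n v_l[\langle\mathbf w_l,\mathbf x\rangle+b_l]_+$. More generally, a *ridge sum* of width $n$ is a function
$$\mathcal N(\mathbf x)=b_0+\sum_{l=1}^n\sigma_l(\langle\mathbf w_l,\mathbf x\rangle).$$
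Here the $\sigma_l$ are arbitrary measurable functions, subject only to each term being square integrable. A depth 3 network has two hidden layers, and its width is the size of the larger one. We never bound the weights.

**Approximation error.** Let $\mathcal E_n(f)$ and $\mathcal E^*_n(f)$ be the infima of $\|f-\mathcal N\|^2$ over width $n$ depth 2 ReLU networks and ridge sums, respectively. Then $\mathcal E^*_n(f)\le\mathcal E_n(f)$.

**Interactions.** For $W\subseteq[d]$, let $P_W$ be the orthogonal projection onto the functions of $\mathbf x_W$ which have mean zero in each of these variables separately. These projections are mutually orthogonal and sum to the identity. This is the Hoeffding, or ANOVA, decomposition [9]. Put $P_{>L}=\sum_{|W|>L}P_W$.

We need a refinement. Let $H$ be the orthogonal complement of $\mathrm{span}\{1,x\}$ in $L_2(\mu)$. For disjoint $A,S\subseteq[d]$, let $f_{A,S}$ be the projection of $f$ onto the functions $x^Ah(\mathbf x_S)$ with $h\in H^{\otimes S}$. These components are orthogonal, and $P_Wf=\sum_{A\sqcup S=W}f_{A,S}$.

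**Definition 2.1.** The *interaction* of $f$ on $S$ is $f_S=\sum_Af_{A,S}$, and its *order* is $|S|$. We set
$$\tau_k(f)=\sum_{|S|>k}\|f_S\|^2.$$
We let $s_n(f)$ be the sum of the numbers $\|f_S\|^2$, $S\ne\emptyset$, after the $n$ largest have been removed.

Concretely, for standard $\mu$ let $p_0=1,\ p_1=x,\ p_2,\dots$ be the orthonormal polynomials, and write $f=\sum_\beta\hat f(\beta)\prod_ip_{\beta_i}(x_i)$. Then $f_S$ collects the terms with $\{i:\beta_i\ge2\}=S$.

## 3 ReLU approximations

Our first construction captures all the interactions of order at most $k$.

**Theorem 3.1.** *Let $\mu$ be standard, $k\ge0$ an integer and $\eta>0$. There is $C$ such that for all $d\ge C$, all $n\ge Cd^k$ and every symmetric 1-Lipschitz $f$,*
$$\mathcal E_n(f)\le\tau_k(f)+\eta.$$

The proof is in Appendix A.1. By symmetry, the linear factors $x^A$ combine into a function of $\sum_ix_i$, up to a vanishing error. Every neuron can read this sum at no extra cost, so only the non-linear coordinates need to be enumerated.

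Linear factors are absent altogether when the target is even in each coordinate. In that case we may choose the interactions freely.

**Theorem 3.2.** *Let $\mu$ be standard and $\eta>0$. There is an integer $C$ such that $\mathcal E_{Cn}(f)\le s_n(f)+\eta$ for all $d,n\ge1$ and every 1-Lipschitz $f$ which is even in each coordinate.*

The maximum, which we denote by $\max_d$, is symmetric and 1-Lipschitz. However, its variance on the cube is of order $d^{-2}$, so an additive error $\eta$ says nothing about it. We treat it at its own scale, using neurons which are active only when several inputs are close to 1.

**Theorem 3.3.** *Let the input be uniform on $[0,1]^d$. For every integer $k\ge0$ and $\eta>0$ there is $C$ such that for $d\ge C$ and $n\ge Cd^k$,*
$$\mathcal E_n({\max}_d)\le(2^{-k}+\eta)\operatorname{Var}({\max}_d).$$

For comparison, a second hidden layer removes the dependence of the exponent on the order.

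**Proposition 3.4.** *Let $\mu$ be standard and $\eta>0$. There is $C$ such that for $d\ge C$, every symmetric 1-Lipschitz function is approximated to squared error $\eta$ by a depth 3 ReLU network of width at most $Cd$.*

## 4 Approximation lower bounds

### 4.1 A narrow network has few interactions

**Assumption 4.1.** The density $\mu$ is positive and continuous on an open interval $I$, possibly unbounded, and vanishes outside it. It satisfies a Poincaré inequality: for some $C_P$, we have $\operatorname{Var}(g)\le C_P\|g'\|^2$ for all bounded $g\in C^1(I)$.

Every log-concave density on $\mathbb R$ satisfies this assumption [2], including both standard ones. Some continuity is essential. If $\mu$ were finitely supported, one neuron with an arbitrary activation could compute any function.

**Theorem 4.2.** *Under Assumption 4.1 there is $C_\mu\ge1$, depending only on $\mu$, such that for all $d$, every ridge sum $\mathcal N$ of width $n$, and all integers $j\ge1$ and $a\ge0$,*
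$$\sum_{|S|=j}\Big(\sum_{|A|=a}\|\mathcal N_{A,S}\|^2\Big)^{1/2}\le C_\mu^{\,j+a}\sqrt{n\operatorname{Var}(\mathcal N)}.$$

If only $n$ sets $S$ contributed, this would follow from Cauchy–Schwarz. In fact all $\binom dj$ sets may contribute, and the neurons may be enormous and nearly cancel. The theorem says that the network still behaves as though it had $O(n)$ interactions of each order. The example $\sum_{i\le n}h(x_i)$, with $h\in H$, shows that $\sqrt n$ is optimal.

The proof is in Appendix B.1. The order $j$ partial derivatives of $\mathcal N$ span a space of dimension at most $n$, and we would like to exploit this by integrating by parts against the input density. On the cube this produces boundary terms which $\|\mathcal N\|$ does not control. We therefore write $\mu$ as the expectation of a random signed density which, with constant probability, is a smooth bump. We then differentiate only in the coordinates which received the bump.

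It follows that a network cannot capture variance which is spread over many small interactions.

**Theorem 4.3.** *Under Assumption 4.1, let $f$ be square integrable, $L\ge1$ an integer and $\delta>0$. Let $\mathcal S$ be a family of nonempty sets such that $\|f_S\|^2\le\delta\operatorname{Var}(f)$ whenever $S\in\mathcal S$ and $|S|\le L$. Then*
$$\mathcal E^*_n(f)\ge\sum_{S\in\mathcal S}\|f_S\|^2-\|P_{>L}f\|^2-4L^2C_\mu^L\sqrt{\delta n}\,\operatorname{Var}(f).$$
*In particular, if $f$ is symmetric and $k<L\le d/2$, then*
$$\mathcal E^*_n(f)\ge\tau_k(f)-\|P_{>L}f\|^2-4L^2C_\mu^L\sqrt{n\Big/\tbinom d{k+1}}\,\operatorname{Var}(f).\tag{1}$$

No smoothness of $f$ is required. This is what allows us to apply the bound to the rescaled maximum.

### 4.2 Width between $d^k$ and $d^{k+1}$ captures exactly order $k$

Combining Eq. (1) with Thm. 3.1 gives our main result.

**Theorem 4.4.** *Let $\mu$ be standard, $k\ge0$ an integer and $\eta>0$. There is $C$ such that for every symmetric 1-Lipschitz $f$ and every $n$ with $Cd^k\le n\le d^{k+1}/C$,*
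$$\tau_k(f)-\eta\le\mathcal E^*_n(f)\le\mathcal E_n(f)\le\tau_k(f)+\eta.$$

The competing networks need not be symmetric. Throughout this range, neither additional neurons nor a separately optimized activation for each neuron gives a noticeable gain over $Cd^k$ ReLUs.

The formula is often easy to evaluate. Let $\mathrm{He}_l$ denote the monic Hermite polynomials.

**Corollary 4.5.** *Let $\mu$ be standard, and fix Lipschitz $F,\psi:\mathbb R\to\mathbb R$ with $\mathbb E\psi=0$ and $\|\psi\|=1$. Put $\rho=\langle\psi,x\rangle$, and expand $F=\sum_lc_l\,\mathrm{He}_l/\sqrt{l!}$ under the Gaussian measure. Let $f=F\big(d^{-1/2}\sum_i\psi(x_i)\big)$. If $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then $\mathcal E_n(f)$ and $\mathcal E^*_n(f)$ both converge to*
$$\sum_{l>k}c_l^2\;\mathbb P\big[\mathrm{Binomial}(l,1-\rho^2)>k\big].$$

A Lipschitz function which is not affine has infinitely many nonzero $c_l$. Hence, whenever neither $F$ nor $\psi$ is affine (the latter on the support of $\mu$), no polynomial width gives vanishing error at depth 2.

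Without permutation symmetry we have the following two-sided statement.

**Corollary 4.6.** *Let $\mu$ be standard and $\eta>0$. There is an integer $C$ such that for all $d,n\ge1$ and every 1-Lipschitz $f$ which is even in each coordinate,*
$$\mathcal E_{Cn}(f)\le s_n(f)+\eta\qquad\text{and}\qquad s_{Cn}(f)\le\mathcal E^*_n(f)+\eta.$$

### 4.3 Each factor of $d$ halves the error for the maximum on the cube

**Theorem 4.7.** *Fix an integer $k\ge0$ and let $d\to\infty$.*

1. *For uniform inputs on $[0,1]^d$, if $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then both $\mathcal E_n(\max_d)$ and $\mathcal E^*_n(\max_d)$ equal*
$$(2^{-k}+o(1))\operatorname{Var}({\max}_d)=(2^{-k}+o(1))\,d^{-2}.$$
2. *For standard Gaussian inputs, if $n=\lfloor d^\alpha\rfloor$ with $k<\alpha<k+1$, then*
$$\frac{\mathcal E^*_n(\max_d)}{\operatorname{Var}(\max_d)}\longrightarrow\frac{12}{\pi^2}\sum_{j>k}\frac1j\sum_{i\ge j}\frac1{i2^i}.$$

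The proof, in Appendix B.4, computes $\tau_k$ for the maximum. On the cube, a depth 2 network of any fixed polynomial width therefore improves on the best constant predictor by only a constant factor. In contrast, the depth 3 network of [20] has quadratic width and reaches any accuracy.

## 5 Summary

For Lipschitz symmetric targets and for the maximum, the power of a polynomially wide hidden layer is determined by the order of interaction that it can afford. Each additional order costs a factor of $d$ in width, whatever the activations and weights.

Several questions remain. We do not describe the transitions at $n=\Theta(d^k)$, which may depend on the activation. For the Gaussian maximum, our lower bound covers ReLU networks, but we do not know whether they attain it. Finally, our results concern approximation only, and it is open whether gradient descent from a standard initialization climbs the same staircase.

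## A Proofs from Sec. 3

We say that $g$ has *cost* at most $V$ if $g=\int R_\omega\,d\pi(\omega)$ for a positive measure $\pi$, where each $R_\omega$ is a scalar multiple of a ReLU neuron and $\int\|R_\omega\|\,d\pi\le V$. Constants count as neurons with zero weights. Cost is subadditive.

**Lemma A.1** (Maurey [16])**.** *If $g$ has cost at most $V$, then $\mathcal E_n(g)\le V^2/n$.*

*Proof.* We may assume $\int\|R_\omega\|\,d\pi=V>0$. Draw $\omega$ from $\|R_\omega\|\,d\pi/V$. The neuron $VR_\omega/\|R_\omega\|$ has expectation $g$ and norm $V$. The average of $n$ independent copies thus has expected squared distance at most $V^2/n$ from $g$. ∎

**Lemma A.2.** *For standard $\mu$ and $\|\mathbf w\|_2\le B$, the cost of $\cos(\langle\mathbf w,\mathbf x\rangle+b)$ is bounded in terms of $B$ alone.*

*Proof.* Let $z=\langle\mathbf w,\mathbf x\rangle$. Taylor's formula gives
$$\cos(z+b)=\cos b-([z]_+-[-z]_+)\sin b-\int_0^\infty\big(\cos(b+t)[z-t]_++\cos(b-t)[-z-t]_+\big)dt.$$
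Since $\mathbb Ez^8=O(B^8)$, we have $\|[\pm z-t]_+\|=O_B((1+t)^{-3})$, which is integrable. ∎

For mean-zero functions $\psi_1,\dots,\psi_r$ of one variable, define
$$U(\psi_1,\dots,\psi_r)=d^{-r/2}\sum_{i_1,\dots,i_r\text{ distinct}}\psi_1(x_{i_1})\cdots\psi_r(x_{i_r}),$$
with $U()=1$. A *trigonometric sum* is a finite linear combination of functions $t\mapsto\cos(\omega t+b)$.

### A.1 Proofs of Thm. 3.1 and Prop. 3.4

Fix a large integer $m$. By Lemma C.1, discarding the terms of $f$ of degree above $m$ incurs squared error at most $2/m$.

For a nonempty multiset $\lambda=\{\lambda_1,\dots,\lambda_r\}$ of positive integers with sum at most $m$, let $U_\lambda=U(p_{\lambda_1},\dots,p_{\lambda_r})$. These functions are orthogonal, and $\|U_\lambda\|^2\ge d^{-r}d(d-1)\cdots(d-r+1)\ge1/2$ for large $d$. As $f$ is symmetric with variance at most 2, its truncation equals
$$\mathbb Ef+\sum_\lambda c_\lambda U_\lambda,\qquad|c_\lambda|\le2.$$
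The number of terms depends only on $m$.

Let $j(\lambda)$ be the number of elements of $\lambda$ which are at least 2. All interactions of $U_\lambda$ have order $j(\lambda)$. Keeping only the terms with $j(\lambda)\le k$ therefore leaves squared error at most $\tau_k(f)+2/m$. For Thm. 3.1 it now suffices to approximate each fixed $U_\lambda$, to any fixed accuracy, with $O(d^{j(\lambda)})$ ReLUs.

Suppose that $\lambda$ consists of $a$ ones and of $\lambda_1,\dots,\lambda_j\ge2$. Put $Z=d^{-1/2}\sum_ix_i$. Lemma C.2(iii) gives
$$U_\lambda=\mathrm{He}_a(Z)\,U(p_{\lambda_1},\dots,p_{\lambda_j})+O(d^{-1/2}).$$

We make two replacements, both independent of $d$. First, by Lemma C.3, replace $\mathrm{He}_a$ by a trigonometric sum $g$ such that $g(Z)$ is close to $\mathrm{He}_a(Z)$ in $L_4$. The other factor is bounded in $L_4$, so the resulting $L_2$ error is as small as we wish. Second, replace each $p_{\lambda_l}$ by a mean-zero trigonometric sum $\psi_l$ which is close to it in $L_2(\mu)$. Since $g$ is bounded, multilinearity and Lemma C.2(i) make this error as small as we wish too.

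The function $g(Z)\,U(\psi_1,\dots,\psi_j)$ is a sum of $O(d^j)$ sinusoids with coefficients $O(d^{-j/2})$. Their frequency vectors have the form $\omega_0d^{-1/2}(1,\dots,1)+\sum_{l\le j}\omega_l\mathbf e_{i_l}$, and so have bounded norm. By Lemma A.2 the cost is $O(d^{j/2})$. By Lemma A.1, $O(d^j)$ neurons suffice. This proves Thm. 3.1.

For Prop. 3.4, keep all the terms $U_\lambda$. Replace each $p_l$ by a nearby mean-zero, bounded, piecewise-linear function $\psi_l$ with finitely many pieces. By Lemma C.2(i) and (ii), $U_\lambda$ is then close to a fixed polynomial in $U(\psi_1),\dots,U(\psi_m)$. These $m$ sums are affine functions of one hidden layer with $O(d)$ ReLUs.

Every polynomial is a linear combination of powers of linear forms. By Lemma C.3, each such power is approximated by a piecewise-linear function of its linear form, uniformly in $d$. This requires $O(1)$ neurons in the second hidden layer. ∎

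### A.2 Proof of Thm. 3.2

Since $f$ and $\mu$ are even, $f_S=P_Sf$. Keep the mean and the $n$ largest interactions, and truncate at degree $m$. The squared error is at most $s_n(f)+2/m$. Each retained interaction now consists of at most $m^m$ basis polynomials, each involving at most $m$ variables.

Replace $p_1,\dots,p_m$ by mean-zero trigonometric sums at distance at most $\delta$. Each retained interaction stays in the range of its $P_S$ and moves by $O_m(\delta\|f_S\|)$. By orthogonality, their sum moves by $O_m(\delta)$.

By Lemma A.2 and Cauchy–Schwarz, the new sum has cost $O_{m,\delta}\big(\sum_{S\text{ retained}}\|f_S\|\big)=O_{m,\delta}(\sqrt n)$. Choose $m$ and then $\delta$ in terms of $\eta$, and apply Lemma A.1. ∎

### A.3 Proof of Thm. 3.3

Put $y_i=1-x_i$ and $f=(d+1)\min_iy_i$. By Lemma C.4, $\operatorname{Var}(f)\to1$ and $\|P_{>k}f\|^2\le2^{-k}$. It suffices to approximate $\sum_{|W|=j}P_Wf$ to any fixed accuracy with $O(d^j)$ ReLUs, for each $1\le j\le k$.

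For $\kappa\in L_2(\mathbb R_+^j)$, with Lebesgue measure, define
$$\Lambda\kappa=\sum_{|W|=j}P_W\big[\kappa(d\cdot\mathbf y_W)\big].$$
Orthogonality and a change of variables give $\|\Lambda\kappa\|^2\le\binom djd^{-j}\int\kappa^2\le\int\kappa^2$.

By Lemma C.4, the function we need is $(-1)^j\Lambda\kappa_{d,j}$. For $d\ge2j$ we have $0\le\kappa_{d,j}(\mathbf s)\le2e^{-\max(\mathbf s)/2}$. Dominated convergence gives $\kappa_{d,j}\to e^{-\max(\mathbf s)}$ in $L_2(\mathbb R_+^j)$. By the Weierstrass theorem, the functions $e^{-\langle\mathbf w,\mathbf s\rangle}$, where $\mathbf w$ has positive integer entries, span a dense subspace of this space. It is therefore enough to treat $\Lambda\kappa$ for one such exponential $\kappa$.

Index the entries of $\mathbf w$ by $W$. Then
$$P_W[\kappa(d\cdot\mathbf y_W)]=\prod_{i\in W}\big(e^{-dw_iy_i}-\mathbb Ee^{-dw_iy_i}\big),$$
and each expectation is at most $1/d$. Expanding gives, for each $R\subseteq W$, the function $e^{-z}$ with $z=d\sum_{i\in R}w_iy_i$, multiplied by a coefficient of magnitude at most $d^{|R|-j}$. We have
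$$e^{-z}=\int_0^\infty e^{-t}[t-z]_+\,dt,\qquad\|[t-z]_+\|\le t\,(t/d)^{|R|/2},$$
since $z<t$ forces $y_i<t/d$ for all $i\in R$. Thus $e^{-z}$ has cost $O(d^{-|R|/2})$. Summing over $W$ and $R$ shows that $\Lambda\kappa$ has cost $O(d^{j/2})$, and Lemma A.1 completes the proof. ∎

## B Proofs from Sec. 4

### B.1 Proof of Thm. 4.2

**Step 1: One-dimensional ingredients.** Let $H_0=\{u''/\mu:u\in C_c^\infty(I)\}$. Integration by parts shows that $H_0\subseteq H$. An element of $H$ orthogonal to $H_0$ has vanishing second distributional derivative on $I$. It is therefore affine, and hence zero. So $H_0$ is dense in $H$.

For $h=u''/\mu\in H_0$ put $Jh=u'/\mu$, which has mean zero. If $g$ is an antiderivative of $Jh$, then
$$\|Jh\|^2=\int g'u'=-\int gu''=-\langle g-\mathbb Eg,h\rangle\le\sqrt{C_P}\,\|Jh\|\,\|h\|.$$
Hence $\|J\|\le\sqrt{C_P}$. We write $J_T$ for the application of $J$ in each coordinate of $T$.

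Fix a probability density $\nu\in C_c^\infty(I)$, and put $\chi=\nu/\mu-1$ and $\zeta=\nu'/\mu$. Both are bounded and have mean zero. Let
$$K=\max\{1,\|\chi\|,\sqrt{C_P}\,\|\zeta\|\},\qquad q=\frac1{2K^2},\qquad\theta=\frac q{1+q}.$$
Let $\xi_1,\dots,\xi_d$ be independent, each equal to $1$ with probability $\theta$ and to $-q$ otherwise. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=q$. Put $G=\{i:\xi_i=1\}$. Note that $\mu\cdot(1+\xi_i\chi)=\nu$ for $i\in G$.

**Step 2: A random matrix of low rank.** Below, $S$ and $T$ range over sets of size $j$, and $A$ over sets of size $a$. By duality and density, it suffices to bound
$$\Sigma=\sum_S\ \sum_{A:\,A\cap S=\emptyset}\langle\mathcal N,x^Ah_{A,S}\rangle,$$
where each $h_{A,S}$ lies in the algebraic tensor product $H_0^{\otimes S}$, and $\sum_A\|h_{A,S}\|^2\le1$ for every $S$.

For $T\subseteq G$ define
$$\Psi_T=\mu^{\otimes d}\sum_{A:\,A\cap T=\emptyset}x^A\,J_Th_{A,T}\prod_{i\in A}(1-\xi_i)\prod_{i\notin A\cup T}\big(1+\xi_i\chi(x_i)\big).$$
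Terms in which $A$ meets $G$ vanish. Hence $\Psi_T$ depends on $x_i$ through the factor $\nu(x_i)$ when $i\in G\setminus T$, and through functions $u'(x_i)$ when $i\in T$. As a function of $\mathbf x_G$ it therefore belongs to $C_c^\infty(I^G)$. Each of its derivatives in these variables is $\mu^{\otimes d}$ times an element of $L_2(\mu^{\otimes d})$.

With $\partial^S=\prod_{i\in S}\partial_i$, we may thus define the matrix
$$M_{S,T}=\int\mathcal N\,\partial^S\Psi_T\,d\mathbf x,\qquad S,T\subseteq G.$$

We claim that $\operatorname{rank}M\le n$. Consider one term $\varphi(\mathbf x)=\sigma(\langle\mathbf w,\mathbf x\rangle)$. If $\mathbf w_G=0$ it contributes nothing, and neither does the output bias. Otherwise let $\mathbf v=\mathbf w_G/\|\mathbf w_G\|_2^2$.

For almost every value of the other coordinates, $\varphi$ is locally integrable on $I^G$. It is constant in the directions $\mathbf e_i-w_i\mathbf v$, $i\in G$, as these are orthogonal to $\mathbf w_G$. So $\partial_i\varphi=w_i\partial_{\mathbf v}\varphi$ in the sense of distributions. Iterating, and then integrating over the other coordinates, gives
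$$\int\varphi\,\partial^S\Psi_T\,d\mathbf x=\Big(\prod_{i\in S}w_i\Big)\int\varphi\,\partial_{\mathbf v}^j\Psi_T\,d\mathbf x.$$
This is a function of $S$ times a function of $T$, which proves the claim. Consequently,
$$|\operatorname{tr}M|\le\sqrt n\,\|M\|_F.\tag{2}$$

**Step 3: The trace.** For $A$ disjoint from $S\cup T$, define
$$g_{S,T,A}=x^A\cdot\prod_{i\in S\setminus T}\zeta(x_i)\cdot J_{T\setminus S}h_{A,T}.$$
This function lies in the range of $P_{S\cup T\cup A}$. Since $|S\setminus T|=|T\setminus S|\le j$, its norm is at most $K^j\|h_{A,T}\|$.

Differentiation turns $\nu$ into $\mu\zeta$ and $\mu Jh$ into $\mu h$. Hence, for $S,T\subseteq G$, the entry $M_{S,T}$ equals
$$m_{S,T}=\Big\langle\mathcal N,\sum_{A:\,A\cap(S\cup T)=\emptyset}g_{S,T,A}\prod_{i\in A}(1-\xi_i)\prod_{i\notin S\cup T\cup A}\big(1+\xi_i\chi(x_i)\big)\Big\rangle.$$
We use this formula to define $m_{S,T}$ for all $S,T$. It involves only the $\xi_i$ with $i\notin S\cup T$. In particular $m_{S,S}$ is independent of the event $S\subseteq G$. As $g_{S,S,A}=x^Ah_{A,S}$ and $\mathbb E\xi_i=0$, we obtain
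$$\mathbb E_\xi\operatorname{tr}M=\theta^j\,\Sigma.\tag{3}$$

**Step 4: The Frobenius norm.** Expanding in the $\xi_i$, with $R$ and $A$ both disjoint from $S\cup T$,
$$m_{S,T}=\sum_R\Big(\prod_{i\in R}\xi_i\Big)\sum_A(-1)^{|R\cap A|}\Big\langle\mathcal N,\ g_{S,T,A}\prod_{i\in R\setminus A}\chi(x_i)\Big\rangle.$$
The function paired with $\mathcal N$ lies in the range of $P_{S\cup T\cup A\cup R}$ and has norm at most $K^{j+|R|}\|h_{A,T}\|$. The monomials in $\xi$ are orthogonal, with second moments $q^{|R|}$. Cauchy–Schwarz in $A$ and $qK^2=1/2$ therefore give
$$\mathbb E_\xi\,m_{S,T}^2\le K^{2j}\sum_{R,A}2^{-|R|}\,\|P_{S\cup T\cup A\cup R}\,\mathcal N\|^2.$$

Sum over $S$ and $T$, and collect the terms with a given union $W=S\cup T\cup A\cup R$, which is nonempty. The set $B=S\cup T\cup A$ has at most $2j+a$ elements, and $R\supseteq W\setminus B$. Each element of $B$ lies in exactly one of the five sets
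$$S\setminus T,\quad T\setminus S,\quad S\cap T,\quad A\setminus R,\quad A\cap R.$$
Given $W$ and $B$, these choices determine $(S,T,A,R)$. The sum of the factors $2^{-|R|}$ associated with $W$ is thus at most
$$\sum_{B\subseteq W,\ |B|\le2j+a}5^{|B|}\,2^{|B|-|W|}\le10^{2j+a}.$$
It follows that
$$\mathbb E_\xi\|M\|_F^2\le K^{2j}10^{2j+a}\operatorname{Var}(\mathcal N).\tag{4}$$

Eqs. (2), (3) and (4) give $\Sigma\le(10K/\theta)^j\,10^{a/2}\sqrt{n\operatorname{Var}(\mathcal N)}$. The theorem holds with $C_\mu=10K/\theta$. ∎

### B.2 Proof of Thm. 4.3

Let $\mathcal N$ be a ridge sum of width $n$. The claimed bound is at most $\operatorname{Var}(f)$, so we may assume $\|f-\mathcal N\|^2\le\operatorname{Var}(f)$. Then $\operatorname{Var}(\mathcal N)\le4\operatorname{Var}(f)$.

Let $g$ be the sum of the components $f_{A,S}$ with $S\in\mathcal S$ and $|A|+|S|\le L$. Since $\langle f,g\rangle=\|g\|^2$,
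$$\|f-\mathcal N\|^2\ge2\langle f-\mathcal N,g\rangle-\|g\|^2=\|g\|^2-2\langle\mathcal N,g\rangle.$$
Moreover, $\|g\|^2\ge\sum_{S\in\mathcal S}\|f_S\|^2-\|P_{>L}f\|^2$.

Split $\langle\mathcal N,g\rangle$ according to $j=|S|$ and $a=|A|$, which gives at most $L^2$ parts. By Cauchy–Schwarz in $A$ and Thm. 4.2, each part is at most
$$\sqrt{\delta\operatorname{Var}(f)}\sum_{|S|=j}\Big(\sum_{|A|=a}\|\mathcal N_{A,S}\|^2\Big)^{1/2}\le2C_\mu^L\sqrt{\delta n}\,\operatorname{Var}(f).$$
This proves the first statement.

If $f$ is symmetric, $\|f_S\|$ depends only on $|S|$, so $\|f_S\|^2\le\operatorname{Var}(f)/\binom d{|S|}$ for nonempty $S$. Taking $\mathcal S=\{S:|S|>k\}$ and $\delta=1/\binom d{k+1}$ gives Eq. (1). ∎

### B.3 Proofs of Thm. 4.4 and Cors. 4.5 and 4.6

For 1-Lipschitz $f$, Lemma C.1 gives $\operatorname{Var}(f)\le2$ and $\|P_{>L}f\|^2\le2/L$.

*Thm. 4.4.* The hypothesis on $n$ forces $d\ge C^2$. The upper bound is Thm. 3.1. For the lower bound, fix $L>\max\{k,4/\eta\}$ in Eq. (1). Since $\binom d{k+1}\ge(d/(k+1))^{k+1}$, its last term is at most $\eta/2$ once $C$ is large. ∎

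*Cor. 4.5.* The Lipschitz constant of $f$ is bounded independently of $d$. By Thm. 4.4 and rescaling, it suffices to find the limit of $\tau_k(f)$.

Let $F_m$ be the degree $m$ truncation of the expansion of $F$. By the central limit theorem and the moment bounds of Lemma C.2(i), $\|f-F_m(U(\psi))\|^2\to\sum_{l>m}c_l^2$. By Lemma C.2(iii),
$$F_m(U(\psi))=\sum_{l\le m}c_lV_l+o(1),\qquad V_l=\frac1{\sqrt{l!}}\,U(\underbrace{\psi,\dots,\psi}_l).$$
Each $V_l$ has only components with $|A|+|S|=l$, and $\|V_l\|\to1$. Write $\psi=\rho x+h$, where $h\in H$ and $\|h\|^2=1-\rho^2$. Expanding shows that interactions of order $j$ carry a $\binom lj(1-\rho^2)^j\rho^{2(l-j)}$ fraction of $\|V_l\|^2$. Since $\sqrt{\tau_k(\cdot)}$ is a seminorm bounded by $\|\cdot\|$, letting $d\to\infty$ and then $m\to\infty$ proves the formula. ∎

*Cor. 4.6.* The first inequality is Thm. 3.2. For the second, let $\mathcal S$ consist of all nonempty sets except the $Cn$ with the largest interactions. Apply Thm. 4.3 with $\delta=1/(Cn)$ and $L=\lceil4/\eta\rceil$, and take $C$ large. ∎

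### B.4 Proof of Thm. 4.7

Write $\mathbb E_i$ for expectation over $x_i$, and $\tilde x_i$ for the standardized $i$th coordinate. The quantities $\|P_{>k}f\|^2$ and $\tau_k(f)$ differ only by components with $A\neq\emptyset$. Hence
$$0\le\|P_{>k}f\|^2-\tau_k(f)\le\sum_i\|\mathbb E_i[\tilde x_if]\|^2.\tag{5}$$

**Uniform inputs.** Let $f=(d+1)\min_iy_i$, where $y_i=1-x_i$. Fix $i$, and let $z=\min_{l\ne i}y_l$, which has the $\mathrm{Beta}(1,d-1)$ distribution. Then $f=(d+1)(z-[z-y_i]_+)$ and $|\tilde x_i|\le\sqrt3$, so $|\mathbb E_i[\tilde x_if]|\le(d+1)z^2$. The right-hand side of Eq. (5) is at most $d(d+1)^2\,\mathbb Ez^4\le24/d$.

Lemma C.4 now gives $\tau_k(f)\to2^{-k}$, together with $\operatorname{Var}(f)\to1$ and $\|P_{>L}f\|^2\le2^{-L}$. By Eq. (1), $\liminf\mathcal E^*_n(f)\ge2^{-k}-2^{-L}$ for every $L>k$. Thm. 3.3 is the matching upper bound.

**Gaussian inputs.** Let $\Phi$ be the Gaussian distribution function. Define $b_d$ by $1-\Phi(b_d)=1/d$, so that $b_d^2=O(\log d)$, and put $f=b_d(\max_d-b_d)$. We use two classical facts. First, $d\,(1-\Phi(b_d+u/b_d))\to e^{-u}$ for every $u$. Second, $f$ converges to the Gumbel distribution together with its first two moments [15]. In particular $\operatorname{Var}(f)\to\pi^2/6$ and $f^2$ is uniformly integrable.

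Obtain $\mathbf x'$ from $\mathbf x$ by independently keeping each coordinate with probability $\gamma\in[0,1]$ and resampling it otherwise. Then
$$\operatorname{Cov}(f(\mathbf x),f(\mathbf x'))=\sum_{W\ne\emptyset}\gamma^{|W|}\|P_Wf\|^2.$$
With $s=e^{-u}$ and $t=e^{-v}$, the first fact gives
$$\mathbb P[f(\mathbf x)\le u,\ f(\mathbf x')\le v]\to e^{-s-t+\gamma\min\{s,t\}}.$$
A covariance is the integral of the joint distribution function minus the product of the marginal ones. By uniform integrability, the covariance above therefore converges to
$$\int_0^\infty\!\!\int_0^\infty e^{-s-t}\big(e^{\gamma\min\{s,t\}}-1\big)\frac{ds\,dt}{st}=\sum_{j\ge1}v_j\gamma^j.$$
Substituting $t=rs$ on the region $s<t$ gives
$$v_j=\frac2j\int_1^\infty\frac{dr}{r(1+r)^j}=\frac2j\sum_{i\ge j}\frac1{i2^i}.$$

These generating functions have non-negative coefficients and converge on all of $[0,1]$. So their coefficients and total masses converge, and $\|P_{>L}f\|^2\to\sum_{j>L}v_j$ for every $L\ge0$.

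Gaussian integration by parts gives $\mathbb E_i[x_if]=b_d\big(1-\Phi(\max_{l\ne i}x_l)\big)$, and the last factor is $\mathrm{Beta}(1,d-1)$. The right-hand side of Eq. (5) thus equals $2b_d^2/(d+1)$, which tends to zero. Applying Eq. (1), and letting $d$ and then $L$ grow, gives $\liminf\mathcal E^*_n(f)\ge\sum_{j>k}v_j$.

For the upper bound, truncate $f-P_{>k}f$ at degree $m=\lceil\log^2d\rceil$. Since $f$ is $b_d$-Lipschitz, Lemma C.1 bounds the additional squared error by $2b_d^2/m=o(1)$. What remains is a sum of $\binom dk$ polynomials, each of degree at most $m$ in $k$ variables. The space of such polynomials is spanned by powers of linear forms and has dimension at most $(m+1)^k$. We obtain a ridge sum of width at most $d^k(m+1)^k$, which is at most $n$ for large $d$. Dividing by the variance completes the proof. ∎

## C Technical lemmas

**Lemma C.1.** *If $\mu$ is standard and $f$ is 1-Lipschitz, then $\sum_\beta\big(\sum_i\beta_i\big)\hat f(\beta)^2\le2$. Hence $\operatorname{Var}(f)\le2$, the terms of degree above $m$ have squared norm at most $2/m$, and $\|P_{>m}f\|^2\le2/m$.*

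*Proof.* For a Lipschitz function $g$ of one variable, the Hermite expansion satisfies $\sum_ll\,\hat g(l)^2=\|g'\|^2$. The Legendre expansion satisfies $\sum_ll(l+1)\hat g(l)^2=\mathbb E[(3-x^2)g'(x)^2]\le3\|g'\|^2$. In both cases $\sum_ll\,\hat g(l)^2\le2\|g'\|^2$. Apply this in each coordinate and sum. ∎

**Lemma C.2** (cf. [8, 17])**.** *Fix mean-zero functions $\psi,\psi_1,\dots,\psi_r$ with finite moments of all orders. The following hold, with error terms measured in any fixed $L_p$, $p<\infty$.*

*(i) $U(\psi_1,\dots,\psi_r)$ is bounded in $L_p$ uniformly in $d$, and its $L_2$ norm is at most $\sqrt{r!}\prod_l\|\psi_l\|$.*

*(ii) $U(\psi_1,\dots,\psi_r)=Q(U(\psi_1),\dots,U(\psi_r))+O(d^{-1/2})$ for a polynomial $Q$ independent of $d$.*

*(iii) If $\|\psi\|=1$ and $\psi$ is orthogonal to every $\psi_l$, then, with $a$ copies of $\psi$,*
$$U(\psi,\dots,\psi,\psi_1,\dots,\psi_r)=\mathrm{He}_a(U(\psi))\,U(\psi_1,\dots,\psi_r)+O(d^{-1/2}).$$

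*Proof.* Expand the $p$th power for even $p$. A term has zero mean unless each of its indices appears at least twice, which leaves $O(d^{pr/2})$ terms with bounded means. For $p=2$ there are at most $r!\,d^r$ such terms, each with mean at most $\prod_l\|\psi_l\|^2$. This proves (i).

Next, multiply $U(\psi)$ by $U(\psi_1,\dots,\psi_r)$. The index of $\psi$ is either new or equal to some $i_l$. In the latter case, write $\psi\psi_l$ as $\langle\psi,\psi_l\rangle$ plus a mean-zero function. By (i), the mean-zero function contributes $O(d^{-1/2})$. The constant is counted $d-r+1$ times. Thus
$$U(\psi)\,U(\psi_1,\dots,\psi_r)=U(\psi,\psi_1,\dots,\psi_r)+\sum_l\langle\psi,\psi_l\rangle\,U\big((\psi_s)_{s\ne l}\big)+O(d^{-1/2}).$$
Induction, using (i) and Hölder's inequality for the errors, gives (ii). It also gives (iii), because $\mathrm{He}_{a+1}(z)=z\,\mathrm{He}_a(z)-a\,\mathrm{He}_{a-1}(z)$. ∎

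**Lemma C.3.** *Let $Q$ be a polynomial and $\delta>0$. Consider a family of real random variables $Z$ over which each absolute moment is uniformly bounded. There is a trigonometric sum $g$ with $\|Q(Z)-g(Z)\|_{L_4}\le\delta$ throughout the family. One may instead take $g$ bounded, continuous and piecewise linear with finitely many pieces.*

*Proof.* Assume $\delta\le1$ and let $R\ge1$. Choose $g$ within $\delta/2$ of $Q$ on $[-R,R]$, with $|g|\le1+\max_{[-R,R]}|Q|$ everywhere. For a trigonometric sum, extend $Q$ from $[-R,R]$ periodically by reflection and apply the Weierstrass theorem. For a piecewise-linear function, interpolate and extend by constants.

On $|Z|>R$ we have $|Q(Z)-g(Z)|=O(|Z|^{\deg Q})$, with a constant independent of $R$. By the moment bounds, the contribution of this event tends to zero uniformly as $R\to\infty$. ∎

**Lemma C.4.** *Let $\mathbf y$ be uniform on $[0,1]^d$ and $f=(d+1)\min_iy_i$. For $|W|=j\ge1$,*
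$$P_Wf=(-1)^jP_W\big[\kappa_{d,j}(d\cdot\mathbf y_W)\big],\qquad\kappa_{d,j}(\mathbf s)=\frac{d+1}{d-j+1}\Big[1-\frac{\max(\mathbf s)}d\Big]_+^{d-j+1}.$$
*Moreover, $\sum_{|W|=j}\|P_Wf\|^2$ is at most $2^{-j}$ and tends to $2^{-j}$ as $d\to\infty$. Consequently $\|P_{>k}f\|^2\to2^{-k}$ for every $k\ge0$.*

*Proof.* We have $f=(d+1)\int_0^1\prod_i\mathbf 1\{y_i>t\}\,dt$, and so
$$P_Wf=(d+1)\int_0^1(1-t)^{d-j}\prod_{i\in W}\big(t-\mathbf 1\{y_i\le t\}\big)\,dt.$$
The product equals $(-1)^jP_W\mathbf 1\{\max(\mathbf y_W)\le t\}$. Integrating over $t$ gives the first formula.

For $s\le t$, the covariance of $\mathbf 1\{y_i\le s\}$ and $\mathbf 1\{y_i\le t\}$ is $s(1-t)$. Therefore
$$\|P_Wf\|^2=2(d+1)^2\int_0^1s^j(1-s)^{d-j}\int_s^1(1-t)^d\,dt\,ds=\binom{2d+1}j^{-1}.$$
Summing over $|W|=j$ gives $\prod_{i=0}^{j-1}\frac{d-i}{2d+1-i}$. Each factor is at most $1/2$ and tends to $1/2$. The final claim follows by dominated convergence. ∎
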